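# RAPID: √T Probes Are Necessary and Sufficient for Constrained Online Dispatching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often an online dispatcher has to observe its constraints. The POND algorithm of Liu, Li, Shi and Ying attains $O(\sqrt T)$ regret and $O(1)$ constraint violation by reading the servers' capacities, fairness targets and budgets in all $T$ time slots. We give an algorithm, RAPID (RAndomized ProbIng and Dispatching), that attains both bounds while reading them in only $O(\sqrt T)$ slots on average, with all distributions unknown. We prove that this number is optimal. More generally, with $n$ probes on average and arrival rates at least $\nu$, the optimal regret is $\Theta(\sqrt T+\min\{T/(\nu n),\,T/\sqrt n\})$. If $n$ is a hard cap on the number of probes, it is $\Theta(T/\sqrt n)$.

## 1 Introduction

In online dispatching, a controller assigns each arriving job to a server, subject to limits on what the servers can take or must receive. Call centers, hospitals, data centers and crowdsourcing platforms all work this way. Jobs and rewards pass through the dispatcher, but the limits belong to the servers, and measuring them takes effort. For instance, to see how many jobs a server can finish in a slot, one has to keep it saturated during that slot.

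We study the discrete-time model of Liu, Li, Shi and Ying [1]. In slot $t$, the dispatcher sends $x_{ij}(t)$ jobs of type $i$ to server $j$, and each earns a random reward with unknown mean $r_{ij}$. The aim is to maximize the expected reward over $T$ slots subject to
$$\sum_{t=0}^{T-1}\mathbb E\Big[\sum_i w^{(k)}_{ij}(t)\,x_{ij}(t)\Big]\le\sum_{t=0}^{T-1}\mathbb E\big[\rho^{(k)}_j(t)\big]\qquad\text{for all }j,k.$$
The *weights* $w(t)$ and *requirements* $\rho(t)$ encode capacity, fairness and budget constraints. Their distributions are unknown.

POND [1] achieves $O(\sqrt T)$ regret and $O(1)$ violation, and neither order can be lowered. Its virtual queues, however, consume $\rho(t)$ in every slot. We call an observation of $\rho(t)$ a *probe* and ask how far the number of probes can be reduced. Since $n$ probes locate the mean requirement only to within $1/\sqrt n$, one expects a loss of $T/\sqrt n$, and hence a need for $\Omega(T)$ probes. The right answer is quadratically smaller. Our contributions are as follows.

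- **Algorithm.** RAPID needs neither the horizon nor the Slater constant. It has three components.
  1. **Random probing.** The number of probes is drawn from a heavy-tailed distribution. It is usually small and occasionally a constant fraction of $T$.
  2. **Water-filling.** The allocations made after many probes cancel the bias of those made after few, and every routing probability stays nonnegative.
  3. **Tagged learning.** Rewards are learned only from a stream of tagged jobs that does not depend on the random number of probes. A regularizer matched to this stream avoids logarithmic losses.

- **Upper bounds.** RAPID has $O(\sqrt T)$ regret, $O(1)$ violation and $O(\sqrt T)$ expected probes, and the violation is zero for large $T$. So the orders obtained by POND survive even if each probe costs one unit of reward. With a deterministic number of such paid probes, the loss is $\Omega(T^{2/3})$.

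- **Lower bounds.** RAPID's trade-off between regret and probes is optimal in the horizon, the probe budget and the smallest arrival rate. The quadratic saving disappears if the probe budget is a hard cap, if violation is measured on sample paths, if job types can be arbitrarily rare, or if the weights must also be probed.

### 1.1 Related work

The relevant literature falls into three groups.

- **Constrained Bandits.** We take the model and the idea of tightening the constraints from [1]. That approach was extended to linear bandits in [2]. Later work treats small budgets [3], noisy constraint values [4] and the optimal dependence on safety margins [5]. These algorithms receive constraint feedback in every round. To our knowledge, $O(\sqrt T)$ regret with $O(1)$ violation was not known in this model with $o(T)$ observations of the requirements.

- **Learning and Control with Limited Observations.** The regret is of order $T/\sqrt n$ in prediction with $n$ labels [6], and of order $T^{2/3}$ in bandits with paid observations [7]. See [8] for budgets on reward queries and [9] for a constraint signal that is triggered by users. Queueing theory has studied limits on messages and memory [10]. We find the faster rate $T/n$ when the scarce information is the right-hand side of an expected constraint.

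- **Bernoulli Factories and Debiasing.** This is the closest work technically. Nacu and Peres [11, Proposition 10] turn $p$-coins into an $f(p)$-coin, for Lipschitz $f$ bounded away from 0 and 1, with a sample size whose tail is $O(n^{-1/2})$. Huber [12] shows that simulating $f(p)=Cp$ under the promise $Cp\le1-\epsilon$ takes $\Theta(C/\epsilon)$ coins on average. Our nested allocations follow the envelope idea of [11], and Theorem 3(a) is an analogue of Huber's lower bound for approximate simulation. Random sample sizes are also the basis of the debiasing method of Rhee and Glynn [13], and factories were applied to matching in mechanism design in [14].

  In our problem the target is the solution of a program with many constraints. It typically lies on the boundary of the simplex, and it depends on rewards that are learned from the sampler's own decisions. Handling this feedback without losing logarithms is the main new step. We also use the classical proximity argument of [15, 16] and the standard analysis of follow-the-regularized-leader [17, Chapter 28].

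## 2 System Model, RAPID, and Main Results

There are $N$ job types, $M$ servers and $K$ constraints per server. In slot $t$, $\Lambda_i(t)$ jobs of type $i$ arrive, and all of them must be dispatched. The triples $(\Lambda(t),w(t),\rho(t))$ are i.i.d. over time with unknown means $(\lambda,w,\rho)$. The weights $w(t)$ are independent of $\Lambda(t)$. The requirements $\rho(t)$ may depend on $\Lambda(t)$, as they do for fairness constraints. The reward of a type-$i$ job at server $j$ is an independent draw from a fixed distribution with mean $r_{ij}$.

As in POND, the dispatcher sees the arrivals, the weights and the rewards it earns. The only change is that it sees $\rho(t)$, at the end of slot $t$, only if it chose to probe at the start of that slot. Let $\tau$ be the number of probes in the first $T$ slots.

*Notation.* Let $C_\lambda\ge1$ bound every $\Lambda_i(t)$, and put $\bar C=NC_\lambda$. We write $\|\cdot\|$ for the largest absolute entry and $\|\cdot\|_1$ for the sum of absolute entries. A scalar added to a vector is added to each coordinate. For a weight array $v$, let
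$$(W_vx)^{(k)}_j=\sum_i v^{(k)}_{ij}x_{ij},\qquad\text{so that}\qquad\|W_vx\|\le\|v\|\,\|x\|_1 .$$

*Condition number.* Let $A_v$ be the matrix of the map $(x,e)\mapsto\big((\sum_jx_{ij})_i,\ W_vx+e\big)$, where $e$ is a vector of slacks. It has full row rank $N+MK$. Let $\kappa(v)$ be the largest $\ell_\infty$ operator norm of $B^{-1}$ over the bases $B$ of $A_v$. Then $1\le\kappa(v)<\infty$, and $\kappa(\cdot)$ is lower semicontinuous because a basis remains a basis under small perturbations. For capacity and fairness constraints ($v^{(k)}\equiv1$ or $v^{(k)}\equiv-1$), the matrix is totally unimodular, so $\kappa(v)\le N+MK$.

### 2.1 RAPID

RAPID has one parameter, an integer $D\ge8$. Epoch $S=0,1,2,\dots$ lasts $D4^S$ slots. In epoch 0, all jobs go to server 1.

Fix $S\ge1$ and put $\eta=2^{-S}$. Epoch $S$ is prepared during epoch $S-1$. The first $4^S$ slots of that epoch form the *estimation block*, and the next $4^S$ form the *probing block*. The preparation does not affect dispatching in those slots.

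*Estimates.* Let $\bar\lambda$ and $\bar w$ be the empirical means over the estimation block. Set
$$\hat\lambda_i=\bar\lambda_i+\eta,\qquad \hat w\in\arg\min_{\|v\|\le1}\big\{\|v-\bar w\|+\eta\log\kappa(v)\big\},\qquad \epsilon=c_0\eta+\bar C\|\hat w-\bar w\|,\tag{1}$$
with ties broken lexicographically. Put $\hat\kappa=\kappa(\hat w)$ and $\hat\lambda_{\min}=\min_i\hat\lambda_i$. Here $\epsilon$ is the tightness, and the constant $c_0$ is fixed in Section 3.3. The penalty in (1) guards against noise turning a singular submatrix into a nearly singular one. If the mean weights are known, one can simply take $\hat w=\bar w=w$.

*Random probing.* Let $s_0$ be the least integer with $4^{s_0}\ge\min\{\hat\kappa^2/\eta,\,4^S\}$. Define
$$u_{s_0-1}=1,\qquad u_s=\min\Big\{1,\ \frac{4M\hat\kappa^2(S-s)2^{-s}}{\hat\lambda_{\min}}\Big\}\quad(s_0\le s\le S).\tag{2}$$
This sequence is nonincreasing and $u_S=0$. Draw a level $\sigma$ that equals $s$ with probability $u_{s-1}-u_s$, and probe the first $4^\sigma$ slots of the probing block.

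Let $\bar\rho_s$ be the mean of $\rho(t)$ over the first $4^s$ slots of that block. It is defined for all $s\le S$, but the dispatcher knows it only for $s\le\sigma$.

*Plans.* Let
$$\mathcal X_s=\Big\{y\ge0:\ \sum_jy_{ij}=\hat\lambda_i\ \ \forall i,\quad W_{\hat w}y+\epsilon\le\bar\rho_s+\xi_s\Big\},$$
where $\xi_s$ is the least nonnegative number that makes this set nonempty. With $z=\sqrt\eta$, define for $p\ge0$
$$\phi(p)=(p+z)\log(p+z)+\frac{z}{2(p+z)},\qquad\psi(p)=\frac1{\phi''(p)}=\frac{(p+z)^3}{(p+z)^2+z}.$$
Given a cumulative loss estimate $L(t)$, the *level-$s$ plan* and the *tagged flow* are
$$y^s(t)=\arg\min_{y\in\mathcal X_s}\Big\{\eta\langle L(t),y\rangle+\sum_{i,j}\phi(y_{ij})\Big\},\qquad h_{ij}(t)=\frac{\psi(y^{s_0}_{ij}(t))}{20M}.\tag{3}$$

*Water-filling.* We drop $t$ from the notation. Let $m_i=\hat\lambda_i-\sum_jh_{ij}$. We show in Section 3.3 that $m_i\ge\hat\lambda_i/2$. Start from $g^{s_0-1}=h$. For $s=s_0,\dots,S$, put $g^s=g^{s-1}$ if $u_s=u_{s-1}$. Otherwise put
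$$g^s_{ij}=\max\{g^{s-1}_{ij},\ y^s_{ij}-a^s_i\},\qquad\text{with }a_i^s\ge0\text{ chosen so that}\quad\sum_jg^s_{ij}=\hat\lambda_i-m_iu_s.\tag{4}$$
Such an $a^s_i$ exists. Indeed, as it grows from 0, the sum decreases continuously from at least $\hat\lambda_i$ to $\hat\lambda_i-m_iu_{s-1}$.

> **Algorithm 1: RAPID, epoch $S\ge1$.**
>
> Compute (1) and (2), draw $\sigma$, and make $4^\sigma$ probes. Start the epoch with $L=0$. In each slot $t$:
>
> 1. Compute $h(t)$, and compute $y^s(t)$ and $g^s(t)$ for $s_0\le s\le\sigma$.
> 2. Independently send each type-$i$ job to server $j$
> $$\text{tagged, with probability }\ \frac{h_{ij}(t)}{\hat\lambda_i},\qquad\text{or untagged, with probability }\ \frac{g^\sigma_{ij}(t)-g^{\sigma-1}_{ij}(t)}{\hat\lambda_i(u_{\sigma-1}-u_\sigma)}.$$
> Each job uses its own uniform random number. The tagged outcomes occupy the initial subintervals of $[0,1]$, in a fixed order.
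> 3. Let $\hat\ell_{ij}(t)$ be the sum of $(1-\text{reward})/h_{ij}(t)$ over the tagged type-$i$ jobs sent to server $j$. Set $L(t+1)=L(t)+\hat\ell(t)$.

By (4), the probabilities in step 2 are nonnegative and sum to one for each type.

### 2.2 Main Results

We use the benchmark and metrics of [1]. Let $x^*$ solve the fluid problem
$$\max_{x\ge0}\ \langle r,x\rangle\qquad\text{s.t.}\qquad\sum_jx_{ij}=\lambda_i\ \ \forall i,\qquad W_wx\le\rho.\tag{5}$$

*Regret:*
$$\mathcal R(T)=T\langle r,x^*\rangle-\sum_{t<T}\mathbb E\langle r,x(t)\rangle .$$

*Constraint violation:* With $U^{(k)}_j=\sum_{t<T}\big(\sum_iw^{(k)}_{ij}(t)x_{ij}(t)-\rho^{(k)}_j(t)\big)$, let
$$\mathcal V(T)=\sum_{j,k}\big(\mathbb E\,U^{(k)}_j\big)^+,\qquad\mathcal V_{\rm path}(T)=\sum_{j,k}\mathbb E\big[(U^{(k)}_j)^+\big].$$
The first is the metric of [1]. The second is its stricter sample-path version.

**Theorem 1 (Informal Statement).** *With $n\le T$ probes on average and arrival rates at least $\nu$, the best achievable bound on regret and violation is*
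$$\Theta\Big(\sqrt T+\min\Big\{\frac T{\nu n},\ \frac T{\sqrt n}\Big\}\Big).$$
*RAPID attains this regret with zero violation once $n$ exceeds a constant.*

In particular, $O(\sqrt T)$ regret takes $\Theta(\min\{\sqrt T/\nu,\,T\})$ probes. The formal statements are Theorems 2–5.

## 3 Proof of the Regret and Probing Trade-off

This section states the assumptions and the formal results, and proves the upper bound.

### 3.1 Preliminaries

**Assumption 1.** Rewards lie in $[0,1]$.

**Assumption 2.** $\Lambda_i(t)\le C_\lambda$, and $\lambda_{\min}=\min_i\lambda_i>0$.

**Assumption 3.** $\|w(t)\|\le1$ and $\|\rho(t)\|\le1$.

**Assumption 4.** For some $\delta\in(0,1]$, a feasible point $x^{\rm in}$ of (5) satisfies $W_wx^{\rm in}\le\rho-\delta$.

These are the assumptions of [1], after rescaling the constraints and discarding types that never arrive. Write
$$\kappa=\kappa(w),\qquad\chi=1+\log\kappa,\qquad\Gamma=\kappa^2/\lambda_{\min}.$$
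The letter $C$ denotes constants that depend only on $N,M,K,C_\lambda$ and may change from line to line.

**Theorem 2.** *Under Assumptions 1–4, RAPID satisfies the following for every $T\ge D$.*

- (a) $\mathcal R(T)\le C\chi\sqrt{DT}/\delta$.
- (b) $\mathcal V(T)\le CD\chi^3/\delta$, *and* $\mathcal V(T)=0$ *if* $T\ge CD\chi^6/\delta^2$.
- (c) $\mathbb E\tau\le C\Gamma\sqrt{T/D}$, *and* $\tau\le22T/D$ *always.*
- (d) $\mathcal V_{\rm path}(T)\le C\Gamma D^{1/4}T^{3/4}\log T$.

The choice $D=8$ gives $O(\sqrt T)$ regret, $O(1)$ violation and $O(\sqrt T)$ expected probes.

The main lower bounds need only two types, two servers and plain capacity constraints. For $0<\nu\le1/4$ and $0\le\theta\le\nu$, define the instance $I(\nu,\theta)$ as follows.

- All weights equal 1, and $\rho_2(t)=1$.
- $\Lambda_1(t)$, $\Lambda_2(t)$ and $\rho_1(t)$ are independent Bernoulli variables with means $\frac12$, $\nu$ and $\frac12+\theta$.
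- Rewards are deterministic: $r_{11}=1$, $r_{21}=\frac12$ and $r_{12}=r_{22}=0$.

Here $\kappa\le4$, and sending all jobs to server 2 shows that Assumption 4 holds with $\delta=1/4$. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ for this instance. The algorithm may know everything except $\theta$, and it may probe adaptively.

**Theorem 3.** *Let $\gamma>0$. Suppose an algorithm has $\mathcal R(T)\le\gamma T$ and $\mathcal V(T)\le\gamma T$ on $I(\nu,\theta)$ for all $\theta\in[0,\nu]$.*

- (a) *If $20\gamma\le\nu$, then $\mathbb E_0\tau\ge1/(300\nu\gamma)$.*
- (b) *If $\nu^{-2}\le n\le(200\gamma)^{-2}$, then $\mathbb P_\theta(\tau>n)\ge1/(5\nu\sqrt n)$ for $\theta=1/(2\sqrt n)$.*
- (c) *If also $\mathcal V_{\rm path}(T)\le\gamma T$ on these instances, and $T^{-1/2}\le\gamma\le\nu/100$, then $\mathbb E_0\tau\ge(250\gamma)^{-2}$.*

Part (b) shows that a heavy tail is unavoidable: every algorithm with $O(\sqrt T)$ regret and violation must sometimes make $\Omega(T)$ probes. By part (c), such an algorithm with $O(\sqrt T)$ expected probes has $\mathcal V_{\rm path}(T)=\Omega(T^{3/4})$ on some instance. So Theorem 2(d) is optimal up to its logarithm.

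The next result shows that weights, unlike requirements, cannot be sampled sparsely.

**Theorem 4.** *Suppose $w(t)$ is also revealed only at the end of probed slots. For each $0<\gamma\le1/48$, there are two instances with $N=M=2$, $K=1$, $\lambda_{\min}=1$, $\delta=1/4$ and $\kappa\le12$ that have the following property. Any algorithm with $\mathcal R(T),\mathcal V(T)\le\gamma T$ on both has $\mathbb E\tau\ge(160\gamma)^{-2}$ on one of them.*

Finally, fix $N,M\ge2$, $K,C_\lambda\ge1$, $\delta\le1/4$ and $\bar\kappa\ge4$. Let $\mathcal I(\nu)$ be the class of instances of at most these sizes that satisfy Assumptions 1–4, $\kappa\le\bar\kappa$ and $\lambda_{\min}\ge\nu$.

**Theorem 5.** *For $1\le n\le T$ and $0<\nu\le1/4$,*
$$\inf\ \sup_{\mathcal I(\nu)}\ \max\{\mathcal R(T),\mathcal V(T)\}=\Theta\Big(\sqrt T+\min\Big\{\frac T{\nu n},\frac T{\sqrt n}\Big\}\Big),$$
*where the infimum is over algorithms with $\mathbb E\tau\le n$ on all of $\mathcal I(\nu)$. Over algorithms with $\tau\le n$ almost surely, the value is $\Theta(T/\sqrt n)$. The implied constants do not depend on $T$, $n$ or $\nu$. Both upper bounds are attained with $\mathcal V(T)=0$ once $n$ exceeds such a constant.*

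### 3.2 Outline of the Proof of Theorem 2

The top-level plan $y^S(t)$ is what the dispatcher would compute if it probed the whole block. RAPID usually cannot compute it. The proof shows that RAPID nevertheless follows it in expectation.

- The tagged jobs do not depend on $\sigma$, so neither do the plans. The average of the routing probabilities over $\sigma$ therefore telescopes to $g^S(t)$. If all rewards were used for learning, the plans would depend on $\sigma$ and this step would fail.
- Water-filling stays below each lower-level plan by a margin that exceeds its typical error. Hence $g^S(t)$ is within $O(\eta)$ of $y^S(t)$ on average.
- The plans $y^S(t)$ have $O(\eta)$ regret per slot, although the tagged flow is based on a plan whose error is about $\sqrt\eta$. The shape of $\psi$ makes this possible. It is $O(\eta)$ on flows of order $\sqrt\eta$, so little traffic is tagged by mistake. It also grows fast enough for $\phi$ to stay bounded.
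- The tightness absorbs the remaining $O(\eta)$ errors in the constraints.

In Sections 3.3–3.5 we fix an epoch $S\ge1$.

### 3.3 Expected Allocation

Let $\mathcal G$ be the history of the estimation block. Let $\mathcal H$ be generated by the triples $(\Lambda,w,\rho)$ of both blocks, including the unprobed requirements; only these triples are used from $\mathcal G$ as well. Give each job in advance its uniform number and the reward it would earn at each server. Let $\mathcal H_t$ be generated by $\mathcal H$, together with these job variables and the triples of the slots of epoch $S$ before $t$. It does not include $\sigma$. Define
$$\Delta=\|\hat\lambda-\lambda\|_1,\qquad\Xi_s=2^s\|\bar\rho_s-\bar\rho_S\|,\qquad Z_s=2\hat\kappa2^{-s}\Xi_s,\qquad G=(1+Z_{s_0}/z)^3.$$
The next three lemmas are proved in Appendices A–C.

**Lemma 1.** *Each of $\Delta$, $\|\bar w-w\|$ and $\|\bar\rho_S-\rho\|$ has second moment at most $C\eta^2$. Moreover,*
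$$\|\hat w-\bar w\|\le\|\bar w-w\|+\eta\log\kappa,\qquad\lambda_i/\hat\lambda_i\le1+\Delta/\eta,$$
$$\mathbb E[\hat\kappa^2/\hat\lambda_{\min}]\le C\Gamma,\qquad\mathbb E[e^{\Xi_s}\mid\mathcal G]\le C,\qquad\mathbb E[G\mid\mathcal G]\le C.$$

**Lemma 2.** *For every value of $L(t)$, we have $\|y^s(t)-y^S(t)\|\le Z_s$.*

**Lemma 3.** *If $p,q\ge0$ and $|p-q|\le Z$, then*
$$\psi(q)\le2q+8\eta,\qquad\psi(p)\le(1+Z/z)^3\psi(q),\qquad\psi(q)/4\le p+2\eta(1+Z/z)^3.$$

Since $\eta\le\hat\lambda_i$, the first inequality of Lemma 3 gives
$$\sum_jh_{ij}\le\frac{2\hat\lambda_i+8M\eta}{20M}\le\frac{\hat\lambda_i}2 .$$
This is the bound $m_i\ge\hat\lambda_i/2$ used in Section 2.1. The other two inequalities, combined with Lemma 2, give
$$\psi(y^S_{ij})\le20MG\,h_{ij},\qquad h_{ij}\le y^S_{ij}+2\eta G.\tag{6}$$

**Lemma 4.** *Let $f(t)=\mathbb E[x(t)\mid\mathcal H_t]$. Then $\mathbb E\|f(t)-y^S(t)\|_1\le C\eta$, where $C$ does not depend on $c_0$.*

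*Proof.* Whether a job is tagged, and where it then goes, is determined by its uniform number and $h(t)$. In turn, $h(t)$ is determined by $\mathcal H$ and $L(t)$. By induction on $t$, the quantities $L(t)$, $h(t)$, $y^s(t)$ and $g^s(t)$ are $\mathcal H_t$-measurable for all $s$.

Given $\mathcal H_t$, the level $\sigma$ still equals $s$ with probability $u_{s-1}-u_s$. Averaging step 2 of Algorithm 1 over $\sigma$ gives
$$f_{ij}=\frac{\lambda_i}{\hat\lambda_i}\Big(h_{ij}+\sum_{s=s_0}^S(g^s_{ij}-g^{s-1}_{ij})\Big)=\frac{\lambda_i}{\hat\lambda_i}\,g^S_{ij}.$$
The rows of $g^S$ sum to $\hat\lambda_i$, so $\|f-g^S\|_1=\Delta$.

It remains to compare $g^S$ with $y^S$. Consider a level $s$ at which (4) is applied, so that $u_s<1$. Summing $g^s_{ij}\ge y^s_{ij}-a^s_i$ over $j$ gives $Ma^s_i\ge m_iu_s$. By (2) and $m_i\ge\hat\lambda_{\min}/2$,
$$a^s_i\ge\alpha_s:=2\hat\kappa^2(S-s)2^{-s}.$$
Now $g^S_{ij}$ is the maximum of $h_{ij}$ and the numbers $y^s_{ij}-a^s_i$ over these levels. Lemma 2, inequality (6) and $Z_S=0$ yield
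$$(g^S_{ij}-y^S_{ij})^+\le2\eta G+\sum_{s_0\le s<S}(Z_s-\alpha_s)^+.\tag{7}$$

For $s<S$, we use $p^+\le e^p$ and $\hat\kappa\le e^{(\hat\kappa-1)(S-s)}$ to get
$$(Z_s-\alpha_s)^+=2\hat\kappa2^{-s}\big(\Xi_s-\hat\kappa(S-s)\big)^+\le2\eta\,(2/e)^{S-s}e^{\Xi_s}.$$
By Lemma 1, the right side of (7) has mean at most $C\eta$. Finally, $g^S$ and $y^S$ have equal row sums, so $\|g^S-y^S\|_1=2\sum_{i,j}(g^S_{ij}-y^S_{ij})^+$. ∎

By Lemmas 1 and 4, there is a constant $C_1$, independent of $c_0$, such that
$$\mathbb E\|f(t)-y^S(t)\|_1+\bar C\,\mathbb E\|\bar w-w\|\le C_1\eta.\tag{8}$$
We fix $c_0=C_1+1$.

### 3.4 Regret

We first compare $\mathcal X_S$ with the fluid problem. Let
$$\beta=\epsilon+\Delta+\bar C\|\hat w-w\|+\|\bar\rho_S-\rho\|,\qquad\tilde r_{ij}=r_{ij}\lambda_i/\hat\lambda_i.$$
Lemma 1 gives $\mathbb E\beta^2\le C\chi^2\eta^2$.

**Lemma 5.** *We have $\xi_S\le(\beta-\delta)^+$. Moreover, some $\mathcal H$-measurable $y^\circ\in\mathcal X_S$ satisfies $\langle\tilde r,y^\circ\rangle\ge\langle r,x^*\rangle-\bar C\beta/\delta$.*

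*Proof.* For $x\ge0$ with row sums $\lambda_i$, let $\tilde x_{ij}=x_{ij}\hat\lambda_i/\lambda_i$. Then $\tilde x$ has row sums $\hat\lambda_i$, $\|\tilde x-x\|_1=\Delta$, and $\langle\tilde r,\tilde x\rangle=\langle r,x\rangle$. Since $W_{\hat w}\tilde x-W_wx=W_{\hat w}(\tilde x-x)+W_{\hat w-w}x$,
$$W_{\hat w}\tilde x+\epsilon-\bar\rho_S\le W_wx-\rho+\beta.$$
Taking $x=x^{\rm in}$ proves the first claim.

If $\beta\le\delta$, take $x=(1-\beta/\delta)x^*+(\beta/\delta)x^{\rm in}$. The right side above is then nonpositive, and $y^\circ=\tilde x$ has the required value because $\langle r,x^*\rangle\le\bar C$. If $\beta>\delta$, the claimed lower bound is negative, so any point of $\mathcal X_S$ will do. ∎

The next lemma is proved in Appendix D.

**Lemma 6.** *On every sample path, summing over the first $H$ slots of the epoch,*
$$\sum_t\langle\hat\ell(t),y^S(t)-y^\circ\rangle\le\frac C\eta+\frac\eta2\sum_t\sum_{i,j}\hat\ell_{ij}(t)^2\,\psi(y^S_{ij}(t)).$$

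The number of tagged type-$i$ jobs sent to server $j$ in slot $t$ is at most $C_\lambda$. Given $\mathcal H_t$, its mean is $\lambda_ih_{ij}/\hat\lambda_i$. Therefore
$$\mathbb E[\hat\ell_{ij}\mid\mathcal H_t]=\frac{\lambda_i}{\hat\lambda_i}-\tilde r_{ij},\qquad\mathbb E[\hat\ell_{ij}^2\mid\mathcal H_t]\le\frac{C_\lambda\lambda_i}{\hat\lambda_ih_{ij}}.$$
By (6) and Lemma 1, and because $\Delta$ is $\mathcal G$-measurable,
$$\mathbb E\big[\hat\ell_{ij}^2\psi(y^S_{ij})\big]\le20MC_\lambda\,\mathbb E[(1+\Delta/\eta)G]\le C.$$
The points $y^S(t)$ and $y^\circ$ are $\mathcal H_t$-measurable and have equal row sums. Taking expectations in Lemma 6 thus gives
$$\sum_t\mathbb E\langle\tilde r,y^\circ-y^S(t)\rangle\le C/\eta+CH\eta .$$

We also have $\langle\tilde r,y^S\rangle\le\langle r,f\rangle+\|f-y^S\|_1+\Delta$. By Lemmas 1, 4 and 5, the regret in the first $H\le D4^S$ slots of the epoch is at most
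$$C/\eta+CH\chi\eta/\delta\le CD2^S\chi/\delta.\tag{9}$$

### 3.5 Constraint Violations

#### 3.5.1 Expected violation

RAPID does not use $w(t)$ to dispatch in slot $t$, so $w(t)$ is independent of $x(t)$. The expected violation in that slot is therefore $\mathbb E[W_wf(t)-\rho]$. Using $y^S\in\mathcal X_S$, Lemma 5 and the definition of $\epsilon$,
$$\begin{aligned}W_wf-\rho&=(W_{\hat w}y^S-\bar\rho_S)+W_{\hat w}(f-y^S)+W_{w-\hat w}f+(\bar\rho_S-\rho)\\&\le-c_0\eta+(\beta-\delta)^++\|f-y^S\|_1+\bar C\|\bar w-w\|+(\bar\rho_S-\rho).\end{aligned}\tag{10}$$
The last term has mean zero, and $(\beta-\delta)^+\le\min\{\beta,\beta^2/\delta\}$. By (8), there is a constant $C_2\ge1$ such that, in every coordinate,
$$\mathbb E[W_wf(t)-\rho]\le-\eta+C_2\min\{\chi\eta,\ \chi^2\eta^2/\delta\}.\tag{11}$$

#### 3.5.2 Sample-path violation

Let $f^\sigma(t)=\mathbb E[x(t)\mid\mathcal H_t,\sigma]$. The realized violation in slot $t$ is the sum of three terms:

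- the term $W_wf(t)-\rho$, whose positive part has mean at most $C\chi\eta$ by (10);
- a bounded martingale difference, whose sum over $H$ slots has mean absolute value at most $C\sqrt H$;
- the term $W_w(f^\sigma(t)-f(t))$.

To bound the third term, compare $\sigma$ with a conditionally independent copy. The two differ with probability at most $2u_{s_0}$, and $\|f^\sigma\|_1\le\bar C$. Hence
$$\mathbb E\big[\|f^\sigma-f\|_1\mid\mathcal H_t\big]\le4\bar Cu_{s_0}.$$
Either $s_0=S$ and $u_{s_0}=0$, or $2^{-s_0}\le\sqrt\eta$. So (2) and Lemma 1 give $\mathbb Eu_{s_0}\le C\Gamma S\sqrt\eta$. Since $\chi\le C\Gamma$, any initial segment of the epoch contributes at most
$$C\,\Gamma DS\,2^{3S/2}\tag{12}$$
to $\mathcal V_{\rm path}$.

### 3.6 Proving Theorem 2

Let $E$ be the epoch that contains slot $T-1$. Then $D4^{E-1}\le T$, so $2^E\le2\sqrt{T/D}$. Epoch 0 contributes at most $CD$ to the regret and to each violation. Summing (9) and (12) over $1\le S\le E$ proves (a) and (d).

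For (b), let $\eta_*=\delta/(2C_2\chi^2)$, and call epoch $S$ *early* if $2^{-S}>\eta_*$. By (11), the early epochs add at most
$$\sum_{S\text{ early}}CD\chi2^S\le CD\chi^3/\delta$$
to each expected violation, while every later slot adds at most $-\eta/2$. This proves the first claim.

The early epochs occupy at most $\frac43D/\eta_*^2$ slots. If $T\ge3D/\eta_*^2$, at least $T/2$ slots lie in later epochs, and together they add at most $-(T/2)2^{-E-1}\le-\sqrt{DT}/8$. So every expected violation is nonpositive once $T\ge CD\chi^6/\delta^2$.

For (c), the number of probes made for epoch $S$ satisfies
$$\mathbb E[4^\sigma\mid\mathcal G]\le4^{s_0}+\sum_{s_0\le s<S}4^{s+1}u_s\le\frac{4\hat\kappa^2}\eta+\frac{16M\hat\kappa^2}{\hat\lambda_{\min}}\sum_{s<S}(S-s)2^s\le\frac{C\hat\kappa^22^S}{\hat\lambda_{\min}}.$$
Lemma 1 gives $\mathbb E4^\sigma\le C\Gamma2^S$, and $4^\sigma\le4^S$ always. By time $T$, probes have been made only for epochs $S\le E+1$. Summing the two bounds over these epochs proves (c). ∎

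## 4 Lower Bounds

### 4.1 Unknown capacity: proof of Theorem 3

The fluid optimum of $I(\nu,\theta)$ has $x_{11}=\frac12$ and $x_{21}=\theta$. We first show that a good algorithm must reproduce the second number in expectation. Let
$$X_i=\sum_{t<T}x_{i1}(t),\qquad a=\tfrac12-\mathbb E_\theta X_1/T\ge0,\qquad b=\mathbb E_\theta X_2/T-\theta.$$
The regret bound says $a-b/2\le\gamma$. The violation bound at server 1 says $b-a\le\gamma$. Together with $a\ge0$, these imply
$$-2\gamma\le b\le4\gamma,\qquad a\le3\gamma.\tag{13}$$

Regard the algorithm's random seed as part of its observed history, and define
$$Y=\frac1{\nu T}\sum_{t<T}\mathbb E\big[x_{21}(t)\mid\text{observed history before slot }t\big]\in[0,1].$$
Each conditional expectation averages only over the arrivals of slot $t$. So $Y$ is the same function of the history for every $\theta$. By (13),
$$|\nu\,\mathbb E_\theta Y-\theta|\le4\gamma\qquad\text{for all }\theta\in[0,\nu].\tag{14}$$

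The likelihood ratio of the observed history under $\mathbb P_\theta$ against $\mathbb P_0$ is a product $Q_\theta$. It has one factor $1+2\theta$ or $1-2\theta$ for each probe, according to the outcome. The chain rule gives, for $\theta\le1/4$,
$$\mathrm{KL}(\mathbb P_0\Vert\mathbb P_\theta)=-\tfrac12\log(1-4\theta^2)\,\mathbb E_0\tau\le3\theta^2\,\mathbb E_0\tau.\tag{15}$$

**Part (a).** Take $\theta=20\gamma$. By (14), $\mathbb E_0Y\le4\gamma/\nu$ and $\mathbb E_\theta Y\ge16\gamma/\nu$. KL divergence dominates the squared Hellinger distance. Using $Y\le1$ and the triangle inequality in $L^2$,
$$\mathrm{KL}(\mathbb P_0\Vert\mathbb P_\theta)\ge\mathbb E_0\big[Y(\sqrt{Q_\theta}-1)^2\big]\ge\big(\sqrt{\mathbb E_\theta Y}-\sqrt{\mathbb E_0Y}\big)^2\ge\frac{4\gamma}\nu .$$
Comparing with (15) gives $\mathbb E_0\tau\ge1/(300\nu\gamma)$.

**Part (b).** Here $\theta=1/(2\sqrt n)\ge100\gamma$. Let $\theta'=2\theta/(1+4\theta^2)$, which is at most $\nu$. The identity $(1\pm2\theta)^2=(1+4\theta^2)(1\pm2\theta')$ shows that $Q_\theta^2\le e\,Q_{\theta'}$ on $\{\tau\le n\}$. By Cauchy–Schwarz and (14),
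$$\nu\,\mathbb E_\theta[Y\mathbf 1_{\{\tau\le n\}}]\le\nu\sqrt{e\,\mathbb E_0Y\;\mathbb E_{\theta'}Y}\le\sqrt{4e\gamma(2\theta+4\gamma)}\le0.48\,\theta.$$
But (14) also gives $\nu\,\mathbb E_\theta Y\ge0.96\,\theta$. Since $Y\le1$, it follows that $\nu\,\mathbb P_\theta(\tau>n)\ge0.48\,\theta\ge1/(5\sqrt n)$.

**Part (c).** Write
$$X_2-T\theta=\Big(X_1+X_2-\sum_t\rho_1(t)\Big)+\Big(\sum_t\Lambda_1(t)-X_1\Big)+\sum_t\big(\rho_1(t)-\Lambda_1(t)-\theta\big).$$
The positive parts of the three terms have means at most $\gamma T$, $3\gamma T$ and $\sqrt T\le\gamma T$, respectively. With (13), this gives
$$\mathbb E_\theta|X_2/T-\theta|=2\,\mathbb E_\theta(X_2/T-\theta)^+-b\le12\gamma.$$
By Markov's inequality, the event $\{X_2/T>50\gamma\}$ has probability at most $1/4$ at $\theta=0$ and at least $3/4$ at $\theta=100\gamma$. Pinsker's inequality gives $\mathrm{KL}(\mathbb P_0\Vert\mathbb P_{100\gamma})\ge1/2$. Then (15) gives $\mathbb E_0\tau\ge(250\gamma)^{-2}$. ∎

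### 4.2 Hidden weights: proof of Theorem 4

Let $\theta=12\gamma\le1/4$. The two instances are defined as follows.

- One job of each type arrives in every slot.
- Server 2 gives reward 0, has weights 0, and has requirement 1.
- Server 1 gives reward 1 and has requirement $\frac14$.
- At server 1, $w_{21}(t)=\frac12$, and $w_{11}(t)$ is Bernoulli with mean $\frac12+\theta$ in the first instance and $\frac12-\theta$ in the second.

Sending all jobs to server 2 gives $\delta=1/4$. Every basis contains the slack of server 2. The remaining $3\times3$ block has determinant $\pm1$, $\pm w_{11}$ or $\pm w_{21}$, and its cofactors are at most 1 in absolute value. So $\kappa\le12$.

Let $p_i=\mathbb E\sum_{t<T}x_{i1}(t)/T$. In the first instance the fluid value is $\frac12$, so
$$p_1+p_2\ge\tfrac12-\gamma,\qquad\tfrac12(p_1+p_2)+\theta p_1\le\tfrac14+\gamma.$$
These force $p_1\le1/8$. In the second instance the fluid value is $1/(2-4\theta)\ge\frac12+\theta$, so
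$$p_1+p_2\ge\tfrac12+\theta-\gamma,\qquad\tfrac12(p_1+p_2)-\theta p_1\le\tfrac14+\gamma.$$
These force $p_1\ge3/8$.

Since $p_1$ is the mean of an observed variable in $[0,1]$, the two laws of the history are at total variation distance at least $1/4$. Their KL divergence is therefore at least $1/8$. Each probe contributes at most $4\theta^2/(\frac14-\theta^2)\le3072\gamma^2$ to it. Hence $\mathbb E\tau\ge(160\gamma)^{-2}$ in the first instance. ∎

### 4.3 Proving Theorem 5

*Upper bounds.* With $C$ as in Theorem 2(c), take
$$D=\Big\lceil\max\Big\{8,\ \min\Big\{\frac{22T}n,\ \frac{C^2\bar\kappa^4T}{\nu^2n^2}\Big\}\Big\}\Big\rceil.$$
For a hard cap, take $D=\lceil22T/n\rceil$ instead. If $D\le T$, Theorem 2 shows that RAPID respects the probe budget and that its regret and violation are $O(\sqrt{DT})$, which is the claimed order. If $D>T$, any algorithm that never probes achieves the same order. For both choices $D\le23T/n$, so Theorem 2(b) gives zero violation once $n$ exceeds a constant.

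*Lower bounds.* Suppose regret and violation are at most $\gamma T$ on $\mathcal I(\nu)$. We may assume $0<\gamma\le1/800$, since the claimed rates are at most $2T$.

Theorem 3(b), applied to the instances $I(1/4,\theta)$, shows that $\tau>(200\gamma)^{-2}$ with positive probability. A hard cap $n$ therefore forces $\gamma\ge1/(200\sqrt n)$. Every algorithm obeys the cap $T$, which gives the term $\sqrt T$.

If $\mathbb E\tau\le n$, apply Theorem 3(a) with arrival rate $\max\{\nu,20\gamma\}$. It gives $300\,n\gamma\max\{\nu,20\gamma\}\ge1$, that is,
$$\gamma\ge\min\Big\{\frac1{300\nu n},\ \frac1{\sqrt{6000\,n}}\Big\}.\qquad∎$$

## 5 Conclusion

We determined the trade-off between regret and observations of the requirements in constrained online dispatching. For fixed arrival rates and conditioning, $\Theta(\sqrt T)$ expected probes are necessary and sufficient for the $O(\sqrt T)$ regret and $O(1)$ violation that POND obtains with $T$ probes. The saving depends on measuring violation in expectation. Its unavoidable price is a sample-path violation of order $T^{3/4}$, which RAPID matches up to a logarithm. Theorem 5 is tight in $T$, the probe budget and the smallest arrival rate. We have not optimized the dependence on $N$, $M$, $K$, $\delta$ or $\kappa$.

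## References

1. X. Liu, B. Li, P. Shi, L. Ying. POND: Pessimistic-Optimistic oNline Dispatching. arXiv:2010.09995, 2020.
2. X. Liu, B. Li, P. Shi, L. Ying. An efficient pessimistic-optimistic algorithm for stochastic linear bandits with general constraints. *NeurIPS*, 2021.
3. E. Chzhen, C. Giraud, Z. Li, G. Stoltz. Small total-cost constraints in contextual bandits with knapsacks, with application to fairness. *NeurIPS*, 2023.
4. V. Aggarwal. Constrained online learning with noisy constraint values. arXiv:2609.06921, 2026.
5. Q. Zuo, F. E. Stradi. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153, 2026.
6. N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inform. Theory* 51, 2005.
7. Y. Seldin, P. Bartlett, K. Crammer, Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.
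8. Y. Efroni, N. Merlis, A. Saha, S. Mannor. Confidence-budget matching for sequential budgeted learning. *ICML*, 2021.
9. A. Agarwal, C. Gentile, T. V. Marinov. Leveraging user-triggered supervision in contextual bandits. arXiv:2302.03784, 2023.
10. D. Gamarnik, J. N. Tsitsiklis, M. Zubeldia. A lower bound on the queueing delay in resource constrained load balancing. *Ann. Appl. Probab.* 30, 2020.
11. Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.* 15, 2005.
12. M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.* 25, 2016.
13. C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63, 2015.
14. S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.
15. W. Cook, A. M. H. Gerards, A. Schrijver, É. Tardos. Sensitivity theorems in integer linear programming. *Math. Programming* 34, 1986.
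16. D. S. Hochbaum, J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. ACM* 37, 1990.
17. T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

## Appendix A: Proof of Lemma 1

Let $\bar v$ be the mean of $n$ i.i.d. vectors in $[-1,1]^d$. Hoeffding's lemma, summed over coordinates and signs, gives
$$\mathbb E\exp\big(p\sqrt n\,\|\bar v-\mathbb E\bar v\|\big)\le2d\,e^{p^2/2}\qquad(p>0).\tag{16}$$
Applying this to $\Lambda/C_\lambda$, $w$ and $\rho$ with $n=\eta^{-2}$ gives the three second moments. The bound on $\lambda_i/\hat\lambda_i$ follows from $\hat\lambda_i\ge\eta$.

Comparing $\hat w$ with $w$ in (1) gives
$$\|\hat w-\bar w\|+\eta\log\hat\kappa\le\|w-\bar w\|+\eta\log\kappa.$$
Both terms on the left are nonnegative. This proves the bound on $\|\hat w-\bar w\|$, and it shows that $\hat\kappa\le\kappa\exp(\|\bar w-w\|/\eta)$. By (16), $\mathbb E\hat\kappa^4\le C\kappa^4$. Since $1/\hat\lambda_{\min}\le(1+\Delta/\eta)/\lambda_{\min}$, Cauchy–Schwarz gives $\mathbb E[\hat\kappa^2/\hat\lambda_{\min}]\le C\Gamma$.

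The triples of the probing block are independent of $\mathcal G$, and
$$\Xi_s\le2^s\|\bar\rho_s-\rho\|+2^S\|\bar\rho_S-\rho\|.$$
So (16) and Cauchy–Schwarz give $\mathbb E[e^{\Xi_s}\mid\mathcal G]\le C$.

Finally, $s_0$ is $\mathcal G$-measurable. If $s_0=S$, then $G=1$. Otherwise $2^{-s_0}\le z/\hat\kappa$, so $G\le(1+2\Xi_{s_0})^3\le Ce^{\Xi_{s_0}}$. ∎

## Appendix B: Proof of Lemma 2

The argument follows the proximity technique of [15, 16]. After adding slacks, $\mathcal X_s$ becomes $\{p\ge0:A_{\hat w}p=q_s\}$ with $q_s=(\hat\lambda,\ \bar\rho_s+\xi_s-\epsilon)$. The definition of $\xi_s$ gives $|\xi_s-\xi_S|\le\|\bar\rho_s-\bar\rho_S\|$. Hence $\|q_S-q_s\|\le2\|\bar\rho_s-\bar\rho_S\|$.

Let $p$ and $p'$ be the minimizers for $q_s$ and $q_S$, including their slacks, and let $d=p'-p$. Consider the polyhedron
$$P=\{v:\ A_{\hat w}v=q_S-q_s,\quad v_ld_l\ge0\text{ for all }l,\quad v_l=0\text{ whenever }d_l=0\}.$$
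It contains $d$ and contains no line. So $d=d^1+d^0$, where $d^1$ is a convex combination of vertices of $P$ and $d^0$ lies in its recession cone.

The support of a vertex indexes linearly independent columns of $A_{\hat w}$, and these extend to a basis. Therefore
$$\|d^1\|\le\hat\kappa\|q_S-q_s\|\le Z_s.$$

We have $A_{\hat w}d^0=0$, and each $d^0_l$ lies between $0$ and $d_l$. So $p+d^0$ and $p'-d^0$ lie coordinatewise between $p$ and $p'$, and they are feasible for $q_s$ and $q_S$, respectively. The objective $F$ in (3) is separable and convex, which gives
$$F(p+d^0)+F(p'-d^0)\le F(p)+F(p').$$
Thus $p+d^0$ is also a minimizer for $q_s$. By strict convexity, the non-slack coordinates of $d^0$ vanish. Hence $\|y^S-y^s\|\le\|d^1\|\le Z_s$. ∎

## Appendix C: Proof of Lemma 3

The function $\phi''(q)=1/(q+z)+z/(q+z)^3$ is decreasing. So $\psi$ is increasing, and
$$\psi(q)\le\min\{q+z,\ (q+z)^3/z\}.$$
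This is at most $2q$ if $q\ge z$, and at most $8z^2=8\eta$ otherwise. This proves the first inequality.

The second inequality is immediate if $p\le q$. If $p>q$, then
$$\frac{\psi(p)}{\psi(q)}\le\Big(\frac{p+z}{q+z}\Big)^3\le(1+Z/z)^3.$$

For the third, suppose first that $q\ge2Z$. Then $p\ge q/2$, so $\psi(q)/4\le q/2+2\eta\le p+2\eta$. If $q<2Z$, then $\psi(q)\le(2Z+2z)^3/z=8\eta(1+Z/z)^3$. ∎

## Appendix D: Proof of Lemma 6

Number the slots of the epoch from 1. Write $y_t=y^S(t)$, $\Phi(y)=\sum_{i,j}\phi(y_{ij})$ and $F_t(y)=\eta\langle L(t),y\rangle+\Phi(y)$. Let $B_\Phi$ be the Bregman divergence of $\Phi$.

Since $y_t$ minimizes $F_t$ over the convex set $\mathcal X_S$, we have $F_t(y_{t+1})\ge F_t(y_t)+B_\Phi(y_{t+1},y_t)$. Hence
$$F_{t+1}(y_{t+1})\ge F_t(y_t)+\eta\langle\hat\ell(t),y_t\rangle-\Big[\eta\langle\hat\ell(t),y_t-y_{t+1}\rangle-B_\Phi(y_{t+1},y_t)\Big].$$

The bracket is a sum over coordinates. Since $\hat\ell(t)\ge0$, a coordinate that does not decrease contributes at most 0. Since $\phi''$ is decreasing, a coordinate $(i,j)$ that decreases by $d$ contributes at most
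$$\eta\hat\ell_{ij}d-\frac{d^2}{2\psi(y_{t,ij})}\le\frac{\eta^2}2\,\hat\ell_{ij}^2\,\psi(y_{t,ij}).$$

Sum over $t\le H$, and use $F_1(y_1)=\Phi(y_1)$ and $F_{H+1}(y_{H+1})\le F_{H+1}(y^\circ)$. This gives the lemma with $\Phi(y^\circ)-\Phi(y_1)$ in place of $C$. All coordinates lie in $[0,C_\lambda+1]$ and $z\le1$, so $|\phi|\le C$ there, uniformly in $\eta$. ∎
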